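# The Small-Gap Constant of Logarithmic Regret in Contextual Matching Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A satellite operator that assigns $K$ service provisions to $N$ regions, and learns its revenue from observed contexts, faces a contextual bandit over bipartite matchings. We study this problem for rewards in $[0,1]$ whose means are affine in $p$ bounded features, with a separate bounded parameter for each provision–region pair. The contexts may be adversarial, provided that in every period the best matching leads all others by at least $\Delta$. We give an algorithm with regret $O(\ln T)$ that solves at most $2N+1$ assignment problems per period and knows neither $\Delta$, nor the horizon $T$, nor the reward covariances. We also determine the optimal leading constant. Fix $N$, $K$, $p\ge1$ and revenue weights $r$ summing to one, and let $T\to\infty$ and then $\Delta\to0$. Among consistent algorithms, the best worst-case coefficient of $\ln T$ is $(1+o(1))Kp\ln(1/\Delta)/\Delta$ when rewards may be arbitrarily dependent. Independence between regions multiplies it by $\|r\|^2$. If, in addition, the features depend only on the region, $K$ becomes $K-1$.**

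***Index Terms*—contextual bandit, combinatorial semi-bandit, bipartite matching, regret lower bound, resource allocation.**

## I. Introduction

A satellite network operator (SNO) must repeatedly decide which quality-of-service provision to offer in each region. The revenue of a choice depends on the time of day and on the users present, and this dependence has to be learned during operation. The paper [1] models the task as a bandit over matchings, with one linear model for each provision–region pair. Its main theorem states that an upper-confidence algorithm has regret $O(\ln T)$.

Three issues remain. First, the proof in [1] bounds the confidence width after $n$ observations by $1/\sqrt n$, in its inequality (34). This is valid when a single context is repeated, but it fails for general context sequences.

Second, the resulting coefficient of $\ln T$ is proportional to $\Delta^{-2}$ and to the number of matchings, $K!/(K-N)!$. The literature on linear bandits has much better gap-dependent bounds. For adversarial contexts, however, they are known to be tight only up to logarithmic factors.

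Lastly, demand in different regions may be correlated in an unknown way. The covariance-adaptive semi-bandit algorithms that we know of require fixed mean rewards.

This paper addresses the three issues for the model of Section III, which assumes bounded rewards, bounded features and parameters, and a gap of at least $\Delta$ in every period. Let $q=Kp$ in general, and $q=(K-1)p$ if the features depend only on the region. Let $\rho=r^{\mathrm T}\Gamma r$, where $\Gamma$ bounds the absolute covariances between regions. Our contributions are the following.

- We design a polynomial-time algorithm with an accuracy parameter $\varepsilon$, and prove a finite-time $O(\ln T)$ bound against adaptive contexts (Theorem 1). For $p\ge1$ and $\Delta\to0$, its coefficient has leading term $4q(\rho+O(\varepsilon))\ln(1/\Delta)/\Delta$. All other terms are polynomial in the problem parameters. The algorithm is not given $\Delta$, $\Gamma$ or $T$.
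- We prove lower bounds with the same leading constant for consistent algorithms, even when the context sequence is announced in advance (Theorem 2). In particular, the factor $\ln(1/\Delta)$ is necessary. It follows that no algorithm satisfies the explicit bound of [1, Lemma 2] for all context sequences.
- We obtain the optimal worst-case coefficient of $\ln T$, as $\Delta\to0$ with the other parameters fixed, in the three settings of Table I (Corollary 1). To our knowledge, this constant is new even for $N=1$.

**TABLE I.** The optimal coefficient is $(1+o(1))\,\kappa\ln(1/\Delta)/\Delta$, for $p\ge1$.

| Features depend on | Rewards of different regions | $\kappa$ |
|---|---|---|
| provision and region | arbitrarily dependent | $Kp$ |
| provision and region | independent | $Kp\sum_j r_j^2$ |
| region only | independent | $(K-1)p\sum_j r_j^2$ |

Section II reviews earlier work, and Section III states the problem. Section IV describes the estimates kept by SNO. Section V gives the algorithm and its regret bound, Section VI compares this bound with lower bounds, and Section VII concludes. The proofs are in the appendices.

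*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|x\|_V^2=x^{\mathrm T}Vx$. The semidefinite order is $\preceq$, the symmetric difference is $\triangle$, and the indicator is $\mathbb I[\cdot]$. The letter $C$ denotes absolute constants whose value may change between occurrences.

## II. Related Works

We discuss combinatorial semi-bandits, linear contextual bandits, and the origins of our techniques.

### A. Combinatorial Semi-Bandits

For fixed means, Gai et al. [2] obtained logarithmic regret with a polynomial coefficient. Kveton et al. [3] sharpened the bound, which for matchings with unit weights reads $O(KN^2\ln T/\Delta)$. Combes et al. [4] exploited independence, and Degenne and Perchet [5] exploited a known covariance proxy. Cuvelier et al. [6] gave a polynomial-time approximation of the algorithm of [4]. Unknown covariances were treated by Perrault et al. [7] and Zhou et al. [8]. None of these works has contexts.

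With linear contexts, Takemura et al. [9] obtained near-optimal bounds of order $\sqrt T$. Li et al. [10] obtained polylogarithmic regret for stochastic contexts.

### B. Linear Contextual Bandits

For one action per period in dimension $d$, Abbasi-Yadkori et al. [11] proved gap-dependent bounds that are polylogarithmic in $T$. The closest upper bounds to ours are those of Zhang et al. [12] and Oh and Lee [13]. The former gives expected regret $\tilde O(d^2\ln T/\Delta)$. The latter gives $\tilde O(d^2/\Delta)$, together with a lower bound $\Omega(d^2/\Delta)$ for large action sets. Here $\tilde O$ hides logarithmic factors.

Hao et al. [14] found the exact coefficient of $\ln T$ for i.i.d. contexts from a finite set. In our lower bound, the factor $\ln(1/\Delta)$ comes from the order in which the contexts arrive.

### C. Techniques Used in This Work

Regression on selected samples appears in [12], and forced exploration driven by a counter appears in [14], [15]. Comparing a pessimistic leader with an optimistic challenger follows Chen et al. [16]. The capped quadratic bonus has the form studied in [13], although we tune it to the estimated gap of the current period. Our exponential inequality is of the type in [17], with predictable centering as in [18]. The lower bound combines the change of measure of Lai and Robbins [19] with geometrically growing contexts, which Li et al. [20] used for gap-free bounds.

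To these we add a covariance-adaptive confidence bound for contextual matchings with the sharp radius, a potential argument in which only $q$ directions per region pay the factor $\ln(1/\Delta)$, and instances that attain the resulting constant.

## III. Model Description and Problem Formulation

### A. Model Description

There are $N$ regions and $K\ge\max\{N,2\}$ provisions. An *edge* $e=(k,j)$ pairs provision $k$ with region $j$. A *matching* $m$ has one edge per region and uses distinct provisions. Region $j$ has a known maximal revenue $r_j>0$, normalized so that $\sum_jr_j=1$.

In period $t$, SNO observes for every edge a context
$$x_e(t)=[1,z_e(t)^{\mathrm T}]^{\mathrm T}\in\mathbb R^d,\qquad d=p+1,\qquad \|z_e(t)\|\le1 .$$
It then plays a matching $m_t$. For each $e=(k,j)\in m_t$, it observes $y_e(t)\in[0,1]$ and earns $r_jy_e(t)$. Let $\mathcal F_t$ contain everything that precedes the rewards of period $t$. For every edge,
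$$\mathbb E[y_e(t)\mid\mathcal F_t]=\phi_e(t)=x_e(t)^{\mathrm T}\theta_e,\qquad\|\theta_e\|\le S,\tag{1}$$
where $\theta_e$ is unknown and $S\ge1$ is known. The contexts may depend arbitrarily on the past.

The features are *region-level* if $z_{k,j}(t)$ never depends on $k$. We put $q=(K-1)p$ in that case and $q=Kp$ otherwise. In [1], the provision and region indices are constant on each edge and form the intercept. The time feature and the user information, once bounded and rescaled, are region-level features.

### B. Problem Formulation

The expected revenue of $m$ is $F_t(m)=\sum_{(k,j)\in m}r_j\phi_{k,j}(t)$. The regret of an algorithm $\pi$ is
$$\mathrm{REG}^\pi(T)=\mathbb E\sum_{t=1}^T\Big(\max_mF_t(m)-F_t(m_t)\Big).\tag{2}$$
Each summand is at most one. An environment has *gap at least* $\Delta\in(0,1]$ if, almost surely, in every period one matching exceeds all others in expected revenue by at least $\Delta$.

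Let $\Gamma$ be any symmetric $N\times N$ matrix with entries in $[0,1/4]$ such that, almost surely,
$$\big|\mathrm{Cov}(y_{k,i}(t),y_{l,j}(t)\mid\mathcal F_t)\big|\le\Gamma_{ij}\quad\text{for all }k,l,i,j,t,\tag{3}$$
and put $\rho=r^{\mathrm T}\Gamma r$. One may always take $\rho=1/4$. If the rewards of different regions are conditionally independent, one may take $\rho=\|r\|^2/4$.

For a class $\mathcal E$ of environments, let $\mathrm{REG}^\pi(T;\mathcal E,\Delta)$ be the supremum of (2) over its members with gap at least $\Delta$. We call $\pi$ *consistent on* $\mathcal E$ if this quantity is $o(T^a)$ for all $a>0$ and all $\Delta>0$. Our aim is to determine
$$\mathcal C_{\mathcal E}(\Delta)=\inf_{\pi\text{ consistent on }\mathcal E}\ \limsup_{T\to\infty}\frac{\mathrm{REG}^\pi(T;\mathcal E,\Delta)}{\ln T}.$$

## IV. Provision Allocation Scheme

SNO keeps two records. A *pilot* record proposes a leading matching, and a *test* record is used to certify it. Algorithm 1 below decides which periods enter each record.

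Fix $\varepsilon\in(0,1/10]$. Let $n_t$ be the number of test periods before $t$, and put
$$D=NKd,\qquad\mu=\frac{\varepsilon^4}{9dS^2},\qquad\Lambda_t=\ln t+\frac D\mu(1+n_t)^{2/3}.\tag{4}$$
The sequence $\Lambda_t$ is nondecreasing, and $1+n_t\le\Lambda_t^{3/2}$. We omit the index of the current period when it is clear.

The pilot record of edge $e$ is a set $\mathcal P_e$ of earlier periods. It gives
$$G_e=I+\sum_{s\in\mathcal P_e}x_e(s)x_e(s)^{\mathrm T},\qquad\bar\theta_e=G_e^{-1}\sum_{s\in\mathcal P_e}x_e(s)y_e(s).\tag{5}$$
Let $\bar\phi_e(t)$ be $x_e(t)^{\mathrm T}\bar\theta_e$ clipped to $[0,1]$. The *leader* $\bar m$ is a best matching for the weights $r_j\bar\phi_{k,j}(t)$, and $\gamma\ge0$ is its margin over the second best.

The test record $\mathcal T$ consists of the test periods $s<t$ with $\Lambda_s\ge\varepsilon\Lambda_t$. Let $\mathcal T_e=\{s\in\mathcal T:e\in m_s\}$. The second estimate gives the pilot data the small weight $\mu$:
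$$\begin{aligned}V_e&=\mu(\Lambda I+G_e)+\sum_{s\in\mathcal T_e}x_e(s)x_e(s)^{\mathrm T},\\ \hat\theta_e&=V_e^{-1}\Big(\mu\sum_{s\in\mathcal P_e}x_e(s)y_e(s)+\sum_{s\in\mathcal T_e}x_e(s)y_e(s)\Big).\end{aligned}\tag{6}$$
Let $\hat F(m)$ be the revenue of $m$ computed with $\hat\theta$ in place of $\theta$.

For region $j$, let $V_j$ and $G_j$ be block diagonal with blocks $V_{k,j}$ and $G_{k,j}$, $k=1,\dots,K$. The *embedded context* of $(k,j)$ is the vector in $\mathbb R^{Kd}$ with $x_{k,j}$ in block $k$ and zeros elsewhere. If $e$ is the edge played in region $j$ in period $s$, let $f_j(s)$ be its embedded context, and let $\zeta_j(s)=y_e(s)-\bar\phi_e(s)$. Dependence between regions is estimated by
$$H_{ij}=\sum_{s\in\mathcal T}\zeta_i(s)\zeta_j(s)f_i(s)f_j(s)^{\mathrm T},\qquad\hat\Gamma_{ij}=\big\|V_i^{-1/2}H_{ij}V_j^{-1/2}\big\|.\tag{7}$$
The width of an edge $e=(k,j)$ is
$$\sigma_e=(1+2\varepsilon)\sqrt{2\Lambda\hat c_j}\,\|x_e(t)\|_{V_e^{-1}},\qquad\hat c_j=r_j\Big(\varepsilon+\sum_i\hat\Gamma_{ij}r_i\Big).\tag{8}$$

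## V. Provision Allocation Algorithm

We first recall the optimization step, and then give the learning algorithm.

### A. Allocation with Known Information

For given edge weights, the Hungarian algorithm finds a best matching. A best matching different from a given one takes $N$ calls, each of which forbids one edge of the given matching.

### B. The Online Provision Allocation Algorithm

The uncertainty in comparing $m$ with the leader is $\sigma(m)=(\sum_{e\in m\triangle\bar m}\sigma_e^2)^{1/2}$, which is not additive over edges. Put $h_\gamma(\sigma)=\min\{\sigma^2/(2\gamma),\sigma\}$ and $h_0(\sigma)=\sigma$. Then
$$\sigma(m)\le\frac\gamma2+\sum_{e\in m\triangle\bar m}h_\gamma(\sigma_e).\tag{9}$$
To see this, take the edges with $\sigma_e>2\gamma$ out of the square root, and apply $\sqrt u\le\gamma/2+u/(2\gamma)$ to the rest.

Give $e=(k,j)$ the weight $r_jx_e^{\mathrm T}\hat\theta_e-h_\gamma(\sigma_e)$ if $e\in\bar m$, and $r_jx_e^{\mathrm T}\hat\theta_e+h_\gamma(\sigma_e)$ otherwise. The total weight $g(m)$ satisfies
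$$g(m)-g(\bar m)=\hat F(m)-\hat F(\bar m)+\sum_{e\in m\triangle\bar m}h_\gamma(\sigma_e).\tag{10}$$

**Algorithm 1.** Start with empty records. In each period, observe the contexts, compute $\bar m$ and $\gamma$, and execute the first step that applies.

1. *Probe.* If some edge $e$ has $\|x_e\|^2_{G_e^{-1}}>\Lambda^{-1/2}$ or $\|x_e\|^2_{(\Lambda I+G_e)^{-1}}>\mu\varepsilon^5/\Lambda$, choose one such edge. Play any matching containing it, and add $t$ to $\mathcal P_e$.
2. *Refine.* If some $e\in\bar m$ has $\|x_e\|^2_{G_e^{-1}}>\Lambda^{-2}$, choose one such edge. Play $\bar m$, and add $t$ to $\mathcal P_e$.
3. Otherwise, find $m'\in\arg\max_{m\ne\bar m}g(m)$.
   - *Test.* If $g(m')+\gamma/2\ge g(\bar m)$, play $m'$ and mark $t$ as a test period.
   - *Exploit.* If not, play $\bar m$ and record nothing.

*Remark 1:* A period needs at most $2N+1$ calls of the Hungarian algorithm, plus linear algebra on matrices of order $Kd$.

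Put $A=NKdS/\varepsilon$ and, for a sufficiently large absolute constant $C$,
$$c_\varepsilon(\Delta)=\frac{4(\rho+C\varepsilon)}{\Delta}\Big[q\ln\frac1\Delta+CKd\ln\Big(A\ln\frac3\Delta\Big)\Big].\tag{11}$$

*Lemma 1:* For each $t$, with probability at least $1-4D^2/t$, if period $t$ reaches Step 3, then every matching $m$ satisfies
$$\big|\hat F(m)-\hat F(\bar m)-F_t(m)+F_t(\bar m)\big|\le\sigma(m).\tag{12}$$

*Lemma 2:* Suppose the gap is at least $\Delta$. Up to period $T$, the expected regret of the test periods is at most $c_\varepsilon(\Delta)\ln T+(A/\Delta)^C$. That of the probing and refining periods is at most $A^C\ln T+(A/\Delta)^C$.

*Theorem 1:* In every environment of Section III with gap at least $\Delta$, and for every $T\ge1$, Algorithm 1 satisfies
$$\mathrm{REG}^\pi(T)\le\big(c_\varepsilon(\Delta)+A^C\big)\ln T+(A/\Delta)^C .$$

*Proof:* The two lemmas and the theorem are proved in Appendix A. ∎

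The regret is therefore logarithmic for every context process that keeps a gap. For fixed $\varepsilon$, the term $A^C$ does not depend on $\Delta$. When $p\ge1$, the first term of (11) dominates the coefficient as $\Delta\to0$.

## VI. Performance Evaluation

We evaluate the algorithm by comparing Theorem 1 with lower bounds. In this section and in Appendix B, the parameters $N$, $K$, $p\ge1$, $S$ and $r$ are fixed. Constants in $O(\cdot)$ may depend on them and on the reward family.

### A. Reward Families

A *reward family* consists of laws $P_\phi$ on $[0,1]^N$ with mean $\phi$, for $\phi$ in a neighborhood of $\frac12\mathbf 1$. It has *level* $\rho_0>0$ if some vector $v$ with $r^{\mathrm T}v=1$ satisfies, for small $a$,
$$\mathrm{KL}(P_\phi\,\|\,P_{\phi+av})\le\Big(1+O\big(\|\phi-\tfrac12\mathbf 1\|+|a|\big)\Big)\frac{a^2}{2\rho_0}.\tag{13}$$
We use two examples.

- *Exponential tilts.* Take a law on $[0,1]^N$ with mean $\frac12\mathbf 1$ and nonsingular covariance $\Sigma$, and index its exponential tilts by their means. Their divergence is the Bregman divergence of a smooth function with Hessian $\Sigma^{-1}$ at $\frac12\mathbf 1$. Hence (13) holds with $\rho_0=r^{\mathrm T}\Sigma r$ and $v=\Sigma r/\rho_0$. Independent Bernoulli rewards are a special case, with $\rho_0=\|r\|^2/4$.
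- *Common demand.* Let $y_j=\mathbb I[U\le\phi_j]$, with a single $U$ uniform on $[0,1]$, and take $v=\mathbf 1$. The shift moves mass $a$ from the outcome $\mathbf 0$ to the outcome $\mathbf 1$ and changes nothing else. These outcomes have probabilities $1-\max_j\phi_j$ and $\min_j\phi_j$, so (13) holds with $\rho_0=1/4$.

For $s=1,\dots,K$, let $M_s$ be the matching that gives region $j$ provision $j+s$ modulo $K$. These matchings partition the edges. An environment *uses* a family if the reward vector of each $M_s$ is drawn from it, independently over $s$ and over periods.

### B. Optimality Results

*Theorem 2:* Let $\mathcal E$ be one of the following classes of environments with deterministic contexts.

- (a) The environments that use a given family of level $\rho_0$. Put $q=Kp$.
- (b) The environments with region-level features and independent Bernoulli rewards. Put $q=(K-1)p$ and $\rho_0=\|r\|^2/4$.

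For every sufficiently small $\Delta$, there are a parameter $\theta$ and, for each large $T$, a context sequence with the following properties. The environment belongs to $\mathcal E$, has gap at least $\Delta$, and has all means within $O(\Delta)$ of $1/2$. On these environments, every algorithm consistent on $\mathcal E$ satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{REG}^\pi(T)}{\ln T}\ge\frac{4q\rho_0}\Delta\Big(\ln\frac1\Delta-O\Big(\ln\ln\frac1\Delta\Big)\Big).\tag{14}$$
The algorithm may be randomized, and may know $T$ and all contexts in advance.

*Proof:* See Appendix B. ∎

*Corollary 1:* For each of the three classes in Table I, as $\Delta\to0$,
$$\mathcal C_{\mathcal E}(\Delta)=\frac\kappa\Delta\Big(\ln\frac1\Delta+O\Big(\ln\ln\frac1\Delta\Big)\Big).$$

*Proof:* Algorithm 1 is consistent for every $\varepsilon$. Theorem 1 with $\varepsilon=1/\ln(1/\Delta)$ gives the upper bounds. The lower bounds follow, in order, from Theorem 2(a) with common demand, Theorem 2(a) with independent Bernoulli rewards, and Theorem 2(b). ∎

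With equal revenues $r_j=1/N$, dependence thus multiplies the leading term in the second row of Table I by exactly $N$. The bounds also agree for intermediate dependence. If the matrix $\Sigma$ of a tilted family has nonnegative entries, the environments of Theorem 2(a) admit $\rho=r^{\mathrm T}\Sigma r+O(\Delta)$, so (11) matches (14) to leading order as $\varepsilon\to0$.

*Remark 2:* Lemma 2 of [1] bounds the expected number of suboptimal plays of each matching by $O(1+\ln T/\Delta^2)$. An algorithm with this guarantee on class (b) would be consistent. In the environments of Theorem 2, each play loses $O(\Delta)$, so its coefficient of $\ln T$ would be $O(1/\Delta)$. This contradicts (14) for small $\Delta$.

## VII. Conclusion

Logarithmic regret is attainable in polynomial time for contextual provision allocation, for all bounded context sequences that keep a gap. In three settings, we determined the best coefficient of $\ln T$ to leading order as the gap tends to zero.

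The result has limits. The lower-order polynomials are large, and we make no claim about short horizons. Tied optimal matchings are excluded. For region-level features with arbitrarily dependent rewards, our theorems only place the leading constant between $(K-1)p\|r\|^2$ and $(K-1)p$.

## Appendix A: Proof of Theorem 1

Write $\eta_e(s)=y_e(s)-\phi_e(s)$, and write $\eta_j(s)$ for the noise of the edge played in region $j$. The type of period $s$, the matching $m_s$ and the predictions $\bar\phi_e(s)$ are $\mathcal F_s$-measurable.

### 1) Two standard tools

The first tool is [11, Theorem 1], combined with Hoeffding's lemma. Let the vectors $u_s$ be $\mathcal F_s$-measurable. Let $X_s$ be $\mathcal F_{s+1}$-measurable and, given $\mathcal F_s$, centered and contained in an interval of length $2R$. Put $W_t=I+\sum_{s<t}u_su_s^{\mathrm T}$. With probability at least $1-\exp(-z)$,
$$\Big\|\sum_{s<t}X_su_s\Big\|_{W_t^{-1}}^2\le R^2(2z+\ln\det W_t)\quad\text{for all }t.\tag{15}$$

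The second tool is deterministic. Let $u_1,\dots,u_n$ lie in a subspace of dimension $d'$, with $\|u_i\|^2\le2$, and let $W_i=\lambda I+\sum_{l<i}u_lu_l^{\mathrm T}$. The matrix determinant lemma gives
$$\sum_{i=1}^n\ln\big(1+\|u_i\|^2_{W_i^{-1}}\big)=\ln\det(W_{n+1}/\lambda)\le d'\ln(1+2n/\lambda).\tag{16}$$
The equality needs no bound on the norms. If every $\|u_i\|^2_{W_i^{-1}}$ exceeds $\alpha\in(0,1]$, then $n\alpha/2\le d'\sqrt{2n/\lambda}$, so
$$n\le8d'^2/(\lambda\alpha^2).\tag{17}$$

### 2) Concentration

For $a=(a_1,\dots,a_N)$ with $a_j\in\mathbb R^{Kd}$, put
$$u_s(a)=\sum_ja_j^{\mathrm T}f_j(s)\zeta_j(s),\qquad\nu_j=\sum_{s\in\mathcal T}\eta_j(s)f_j(s).$$
Let $\nu_{k,j}$ be the $k$th block of $\nu_j$.

*Lemma 3:* There is a random variable $Z\ge0$ with $\mathbb P[Z>z]\le4D^2\exp(-z)$ such that the following hold in every period $t$.

(a) For every edge, $\|\sum_{s\in\mathcal P_e}\eta_e(s)x_e(s)\|^2_{G_e^{-1}}\le\frac12Z+\frac14\ln\det G_e$.

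(b) Every entry of $\nu_j$, and every entry of $H_{ij}-\sum_{s\in\mathcal T}\mathbb E[\zeta_i(s)\zeta_j(s)\mid\mathcal F_s]f_i(s)f_j(s)^{\mathrm T}$, has absolute value at most $2\sqrt{(1+n_t)(2Z+\ln(1+n_t))}$.

(c) Suppose $Z\le\ln t$. Let $a$ satisfy $\sum_j\|a_j\|\le1/\mu$, and $\sum_j|a_j^{\mathrm T}f_j(s)|\le\varepsilon/2$ for all $s\in\mathcal T$. Then
$$\sum_ja_j^{\mathrm T}\nu_j\le\Lambda_t+\frac1{2(1-\varepsilon)}\sum_{s\in\mathcal T}u_s(a)^2.$$

*Proof:* For (a), apply (15) to each edge with $R=1/2$.

For (b), apply (15) to each of the $D+D^2$ entries, with $R=1$ and the scalar regressor $\mathbb I[s\text{ is a test period}]$. Since $\Lambda$ is nondecreasing, $\mathcal T$ consists of the most recent test periods. A sum over $\mathcal T$ is therefore a difference of two initial sums.

For (c), note that $\ln(1+u)\ge u-u^2/(2(1-\varepsilon))$ for $|u|\le\varepsilon$. Fix $a$, and put $\bar u_s=\mathbb E[u_s(a)\mid\mathcal F_s]$ and
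$$Y_s(a)=\sum_ja_j^{\mathrm T}f_j(s)\eta_j(s)-\frac{u_s(a)^2}{2(1-\varepsilon)}.$$
The first sum equals $u_s(a)-\bar u_s$. Call $s$ *admissible for* $a$ if $\sum_j|a_j^{\mathrm T}f_j(s)|\le\varepsilon$. This event is $\mathcal F_s$-measurable, and on it
$$\mathbb E[\exp Y_s(a)\mid\mathcal F_s]\le(1+\bar u_s)\exp(-\bar u_s)\le1.$$

For each $n\ge1$, take an $\varepsilon/(3n)$-net $\mathcal N_n$ of the ball $\sum_j\|a_j\|\le1/\mu$, in the same norm, with $|\mathcal N_n|\le(1+6n/(\varepsilon\mu))^D\le(n/\mu^2)^D$. Fix $0\le n'<n$ and $a'\in\mathcal N_n$. Sum $Y_s(a')$ over the test periods numbered $n'+1,\dots,n$ that are admissible for $a'$. The exponential of this running sum is a supermartingale. By the maximal inequality, the sum ever exceeds
$$z+\ln|\mathcal N_n|+3\ln(1+n)\tag{18}$$
with probability at most $\exp(-z)|\mathcal N_n|^{-1}(1+n)^{-3}$. These probabilities add up to at most $\exp(-z)$.

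Let $Z$ be the least $z\ge0$ for which all the bounds (18) and all the above instances of (15) hold. A union bound gives its tail, and (a) and (b) follow.

Now let $a$ be as in (c), with $\mathcal T$ nonempty. Put $n=n_t$, and let $a'$ be a nearest point of $\mathcal N_n$. Then $\sum_j|(a_j-a'_j)^{\mathrm T}f_j(s)|\le\varepsilon/(2n)$. Hence every $s\in\mathcal T$ is admissible for $a'$, and $|Y_s(a)-Y_s(a')|\le1/n$. Therefore
$$\sum_{s\in\mathcal T}Y_s(a)\le\ln t+1+D\ln\frac n{\mu^2}+3\ln(1+n)\le\ln t+D(1+n)^{2/3}\Big(5+2\ln\frac1\mu\Big)\le\Lambda_t.\qquad∎$$

### 3) Proof of Lemma 1

Fix $m\ne\bar m$. Let $\xi_j$ be the embedded context of $m$ in region $j$ minus that of $\bar m$, and put
$$v_j=V_j^{-1}\xi_j,\qquad w_j=\|\xi_j\|_{V_j^{-1}},\qquad U^2=\sum_j\hat c_jw_j^2.$$
Since $V_j$ is block diagonal, $\sigma(m)=(1+2\varepsilon)\sqrt{2\Lambda}\,U$. Since $\hat c_j\ge\varepsilon r_j$, the Cauchy–Schwarz inequality gives $\sum_jr_jw_j\le U/\sqrt\varepsilon$.

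By (6), $V_e(\hat\theta_e-\theta_e)=b_e+\nu_e$, where
$$b_e=\mu\Big(\sum_{s\in\mathcal P_e}\eta_e(s)x_e(s)-(\Lambda+1)\theta_e\Big).$$
Stack the vectors $b_{k,j}$ into $b_j$. The error in (12) is then $\sum_jr_jv_j^{\mathrm T}(b_j+\nu_j)$.

Suppose $Z\le\Lambda$. We have $\ln\det G_e\le d\ln(3t)\le d\Lambda$, $V_e\succeq\mu G_e$ and $V_e\succeq\mu(\Lambda+1)I$. Lemma 3(a) yields
$$\|b_e\|_{V_e^{-1}}\le\sqrt\mu\big(\sqrt{d\Lambda}+S\sqrt{\Lambda+1}\big)\le3S\sqrt{\mu d\Lambda}=\varepsilon^2\sqrt\Lambda.$$
Each $\xi_j$ has at most two nonzero blocks, so
$$\Big|\sum_jr_jv_j^{\mathrm T}b_j\Big|\le\varepsilon^2\sqrt{2\Lambda}\sum_jr_jw_j\le\frac\varepsilon2\sqrt{2\Lambda}\,U.\tag{19}$$

Suppose further that $Z\le\ln t$. Take $a_j=\pm\tau r_jv_j$, with a common sign and $\tau=\sqrt{2\Lambda}/U$. From $V_j\succeq\mu\Lambda I$ we get $\sum_j\|a_j\|\le\sqrt{2/(\varepsilon\mu)}\le1/\mu$. No period $s\in\mathcal T$ triggered a probe, so
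$$\|f_j(s)\|^2_{V_j^{-1}}\le\varepsilon^5/\Lambda_s\le\varepsilon^4/\Lambda.$$
Hence $\sum_j|a_j^{\mathrm T}f_j(s)|\le\sqrt2\,\varepsilon^{3/2}\le\varepsilon/2$, and Lemma 3(c) applies. Moreover, since $\hat\Gamma$ is symmetric and $2w_iw_j\le w_i^2+w_j^2$,
$$\sum_{s\in\mathcal T}u_s(a)^2=\tau^2\sum_{i,j}r_ir_jv_i^{\mathrm T}H_{ij}v_j\le\tau^2\sum_{i,j}r_ir_j\hat\Gamma_{ij}w_iw_j\le\tau^2U^2=2\Lambda.$$
We obtain
$$\Big|\sum_jr_jv_j^{\mathrm T}\nu_j\Big|\le\frac\Lambda\tau\Big(1+\frac1{1-\varepsilon}\Big)\le(1+\varepsilon)\sqrt{2\Lambda}\,U.$$
Together with (19), this proves (12) on the event $Z\le\ln t$. ∎

### 4) Proof of Lemma 2

*Counting pilot samples.* For one edge, apply (17) separately to the periods up to $t$ triggered by each of the three conditions in Steps 1 and 2. The respective choices of $(\lambda,\alpha)$ are
$$(1,\Lambda_t^{-1/2}),\qquad(\Lambda_t,\mu\varepsilon^5/\Lambda_t),\qquad(1,\Lambda_t^{-2}).$$
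For the second choice, we use that $\Lambda\|x\|^2_{(\Lambda I+G)^{-1}}$ is nondecreasing in $\Lambda$. Thus, up to period $t$,
$$\#\{\text{probes}\}\le A^C\Lambda_t,\qquad\#\{\text{refinements}\}\le A^C\Lambda_t^4.\tag{20}$$

*Late periods.* Let $t$ be a period that is not a probe, and put $\chi=\Lambda_t^{-1/4}\sqrt{Z+\ln\Lambda_t}$. For $s\in\mathcal T\cup\{t\}$, Step 1, Lemma 3(a) and (20) give
$$|\bar\phi_e(s)-\phi_e(s)|\le\Lambda_s^{-1/4}\Big(S+\sqrt{Z+d\ln(A^C\Lambda_s^4)}\Big)\le A^C\chi$$
for every edge. The entries in Lemma 3(b) are at most $C\chi\Lambda_t$, because $1+n_t\le\Lambda_t^{3/2}$. With $V_e\succeq\mu\Lambda_tI$, this gives $\|\nu_e\|_{V_e^{-1}}\le A^C\chi\sqrt{\Lambda_t}$.

The number $\mathbb E[\zeta_i(s)\zeta_j(s)\mid\mathcal F_s]$ is a conditional covariance plus a product of two pilot errors, each at most one. Its absolute value is therefore at most $\Gamma_{ij}+A^C\chi$. Since $\sum_{s\in\mathcal T}f_j(s)f_j(s)^{\mathrm T}\preceq V_j$, the Cauchy–Schwarz inequality and Lemma 3(b) give $\hat\Gamma_{ij}\le\Gamma_{ij}+A^C\chi$.

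Call $t$ *late* if
$$\Lambda_t\ge L:=\big(A(1+Z)/\Delta\big)^{C_0}.$$
As $\chi\le2\sqrt{1+Z}\,\Lambda_t^{-1/8}$, a sufficiently large absolute constant $C_0$ ensures $Z\le\Lambda_t$ and the following four facts in every late period that is not a probe.

- (L1) Every pilot error is at most $\varepsilon\Delta/2$. In particular, $\bar m$ is optimal.
- (L2) $\hat c_j\le c_j:=r_j(2\varepsilon+(\Gamma r)_j)+\varepsilon/N$. Note that $\sum_jc_j=\rho+3\varepsilon\le1$.
- (L3) $\|\nu_e\|_{V_e^{-1}}\le\varepsilon^2\sqrt\Lambda$. Hence (19) also holds with $\nu$ in place of $b$, and the error in (12) is at most $\varepsilon\sigma(m)$.
- (L4) If Step 3 is reached, then $\sum_{e\in\bar m}\sigma_e\le2N/\sqrt{\mu\Lambda}\le\varepsilon\Delta$. Here we use that Step 2 did not apply.

By (L1), late refinements have no regret.

*The cost of a late test.* Let $\delta_t\ge\Delta$ be the regret of a late test period. By (L1), $(1-\varepsilon)\Delta\le\gamma\le(1+\varepsilon)\delta_t$. The test condition, (9), (10) and (L3) give the first inequality below, and (L4) gives the second:
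$$\delta_t\le(1+\varepsilon)\Big(\frac\gamma2+\sum_{e\in m_t\triangle\bar m}h_\gamma(\sigma_e)\Big)\le(1+\varepsilon)\Big(\frac{1+3\varepsilon}2\,\delta_t+\frac1{1-\varepsilon}\sum_{e\in m_t\setminus\bar m}h_\Delta(\sigma_e)\Big).$$
Put $\psi(u)=\min\{u/\Delta,2\sqrt u\}$, so that $2h_\Delta(\sigma)=\psi(\sigma^2)$. Since $\varepsilon\le1/10$, rearranging yields
$$\delta_t\le(1+C\varepsilon)\sum_{e\in m_t\setminus\bar m}\psi(\sigma_e^2).\tag{21}$$

*Passing to differences of contexts.* Divide the late test periods up to $T$ into blocks $\varepsilon\Lambda^*<\Lambda_t\le\Lambda^*$, where $\Lambda^*=\Lambda_T,\varepsilon\Lambda_T,\varepsilon^2\Lambda_T,\dots$. Consider a block with $n\ge1$ periods. Each of its periods belongs to the test record of all its later periods. Put $\lambda=\mu\Lambda^*$. For large $C_0$, we have $\lambda\ge4/\varepsilon$.

Fix a region $j$. From here through (26), $s$ and $t$ range over the periods of the block in which the played matching and the leader differ in region $j$. Let $f_t$ and $f'_t$ be their respective embedded contexts in this region, and put
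$$\xi_t=f_t-f'_t,\qquad W_t=\lambda I+\sum_{s<t}\xi_s\xi_s^{\mathrm T},\qquad\omega_t=\|\xi_t\|^2_{W_t^{-1}}\le4/\lambda\le\varepsilon.$$
Evaluate $G_j$ and $V_j$ in period $t$. For $s<t$, Step 2 did not apply in period $s$, so $\|f'_s\|^2_{G_j^{-1}}\le(\varepsilon\Lambda_t)^{-2}$. There are at most $\Lambda_t^{3/2}$ such periods. Hence, for large $C_0$,
$$(1+1/\varepsilon)\sum_{s<t}f'_sf_s'^{\mathrm T}\preceq2\varepsilon^{-3}\Lambda_t^{-1/2}G_j\preceq\mu G_j.$$
Using $\xi\xi^{\mathrm T}\preceq(1+\varepsilon)ff^{\mathrm T}+(1+1/\varepsilon)f'f'^{\mathrm T}$, we conclude that
$$\frac{\Lambda_t}{\Lambda^*}W_t\preceq\mu\Lambda_tI+\sum_{s<t}\xi_s\xi_s^{\mathrm T}\preceq(1+\varepsilon)V_j.$$
The vectors $f_t$ and $f'_t$ lie in different blocks of $V_j$, so $\|f_t\|_{V_j^{-1}}\le\|\xi_t\|_{V_j^{-1}}$. The edge played in region $j$ therefore satisfies
$$\sigma_e^2\le\beta_j\omega_t,\qquad\beta_j=2(1+2\varepsilon)^2(1+\varepsilon)c_j\Lambda^*.\tag{22}$$

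*The feature directions.* Split $\xi_t$ into its $K$ intercept coordinates $\xi^0_t$ and its $Kp$ feature coordinates $\xi^1_t$. Both parts have squared norm at most $2$. The vectors $\xi^1_t$ lie in a subspace of dimension $q$, because for region-level features their $K$ blocks sum to zero.

Let $W^0_t$ and $W^1_t$ be the corresponding diagonal blocks of $W_t$, and put $\omega^0_t=\|\xi^0_t\|^2_{(W^0_t)^{-1}}$. The formula
$$\|\xi\|_{W^{-1}}^{-2}=\min\{v^{\mathrm T}Wv:v^{\mathrm T}\xi=1\}\tag{23}$$
shows that $\omega^0_t\le\omega_t$. Apply (16) and Fischer's inequality $\det W\le\det W^0\det W^1$ to the final matrices. This gives
$$\sum_t(\omega_t-\omega^0_t)\le(1+\varepsilon)\sum_t\ln\frac{1+\omega_t}{1+\omega^0_t}\le(1+\varepsilon)\,q\ln(1+2n/\lambda).\tag{24}$$

*The intercept directions.* We claim that, for every $a>0$,
$$\sum_t\min\{\omega^0_t,a\}\le4K\ln(1+2Kna).\tag{25}$$
Each $\xi_s^0$ is a difference of two coordinate vectors. Thus, for $Q_t=\sum_{s<t}\xi^0_s(\xi^0_s)^{\mathrm T}$, the form $v^{\mathrm T}Q_tv$ is a sum of squared differences of coordinates of $v$.

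Take the minimizer in (23) for $\omega^0_t$. Add a constant to its coordinates so that the two selected by $\xi^0_t$ equal $0$ and $1$, and then clip all coordinates to $[0,1]$. The resulting vector has $v^{\mathrm T}\xi^0_t=1$, $v^{\mathrm T}Q_tv\le1/\omega_t^0$ and $\|v\|^2\le K$. Hence $\omega'_t=\|\xi^0_t\|^2_{(I/(Ka)+Q_t)^{-1}}$ satisfies $1/\omega'_t\le1/\omega^0_t+1/a$. Since $\omega_t^0\le1$, it follows that $\min\{\omega^0_t,a\}\le4\ln(1+\omega'_t)$. Now (16) proves (25).

Put $\alpha=N\Delta^2/(\varepsilon\Lambda^*)$. Since $c_j\ge\varepsilon/N$, we have $\beta_j\alpha\ge\Delta^2$. For any $\omega\ge0$, considering the least $i\ge0$ with $\omega\le4^i\alpha$ shows that
$$\psi(\beta_j\omega)\le\frac{4\beta_j}\Delta\sum_{i\ge0}2^{-i}\min\{\omega,4^i\alpha\}.$$
With (25), this yields
$$\sum_t\psi(\beta_j\omega^0_t)\le\frac{C\beta_jK}\Delta\ln(3+Kn\alpha).\tag{26}$$

*Summation.* The function $\psi$ is nondecreasing and $(1/\Delta)$-Lipschitz, so
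$$\psi(\beta_j\omega_t)\le\beta_j(\omega_t-\omega^0_t)/\Delta+\psi(\beta_j\omega^0_t).$$
Combine (21), (22), (24) and (26), and sum over the regions. The regret $R$ of the block satisfies
$$n\Delta\le R\le\frac{2(\rho+C\varepsilon)\Lambda^*}\Delta\Big[q\ln\Big(1+\frac{2X}{\mu\Delta^2}\Big)+CK\ln\Big(3+\frac{KNX}\varepsilon\Big)\Big],\qquad X=\frac{n\Delta^2}{\Lambda^*}.$$
It follows that $X\le A^C(\ln(3/\Delta)+\sqrt X)$, and so $X\le A^C\ln(3/\Delta)$. Substituting this back gives $R\le c\Lambda^*$, where $c$ has the form (11). Summing over the blocks, the late tests have total regret at most $c\Lambda_T/(1-\varepsilon)$.

Each late test costs at least $\Delta$, and at most $L^{3/2}$ tests are not late. Hence $n_T\le L^{3/2}+2c\Lambda_T/\Delta$. By (4),
$$\Lambda_T\le\ln T+A^CL+(A/\Delta)^C\Lambda_T^{2/3}.$$
By Young's inequality, the last term is at most $\varepsilon\Lambda_T+(A/\Delta)^C$. Therefore
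$$\Lambda_T\le(1+2\varepsilon)\ln T+(A/\Delta)^CL.\tag{27}$$

In total, the tests cost at most $L^{3/2}+c\Lambda_T/(1-\varepsilon)$. By (20) and (L1), the probes and refinements cost at most $A^C(\Lambda_T+L^4)$. The tail of $Z$ gives $\mathbb EL^4\le(A/\Delta)^C$. Inserting (27), taking expectations and enlarging the constant in (11) proves Lemma 2. ∎

### 5) Completion of the proof

Suppose period $t$ exploits and (12) holds. By (9) and (10), every $m\ne\bar m$ satisfies
$$F_t(m)-F_t(\bar m)\le g(m)-g(\bar m)+\gamma/2<0,$$
so the period has no regret. By Lemma 1, the exploiting periods cost at most $4D^2(1+\ln T)$ in expectation. Adding the bounds of Lemma 2 proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Put $\varepsilon=1/\ln(1/\Delta)$, $\delta=(1+\varepsilon)\Delta$ and $u_l=(1+\varepsilon)^l\Delta/\varepsilon$. Let $J$ be the largest integer with $u_J\le\varepsilon^2$. Then
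$$J\ln(1+\varepsilon)=\ln(1/\Delta)-O(\ln\ln(1/\Delta)).\tag{28}$$
Let $\iota_i$ be the $i$th coordinate vector of $\mathbb R^p$.

The horizon is divided into *stages* of equal length, within which the contexts are constant. Their number does not depend on $T$, and leftover periods repeat the last contexts. A *phase* consists of $p$ successive runs of $J$ stages. In stage $l$ of run $i$, certain *moving* edges have the feature vector $u_l\iota_i$.

### 1) Construction for class (a)

Let $b=\delta/\min_jr_j$. Every edge has the slope vector $(K+1)b\,\iota_1$. For $s\ge2$, the edges of $M_s$ have intercept $\frac12-sb$. The edge of $M_1$ in region $j$ has intercept $\frac12-2b-(\delta/r_1)\mathbb I[j=1]$. A feature vector $z\iota_1$ with $|z|\le1$ can give any edge any mean in $[\frac12-(K+1)b,\frac12]$.

There are $K$ phases. In phase $s$, the edges of $M_s$ move, and those of $M_{s+1},\dots,M_K$ have zero features. In phase 1, we call $M_2$ the *incumbent*. In phase $s\ge2$, the incumbent is $M_{s-1}$, and its features are chosen so that its mean in region $j$ is $\frac12-sb+(\delta/r_N)\mathbb I[j=N]$. The edges of $M_1,\dots,M_{s-2}$ are given the mean $\frac12-(K+1)b$.

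We compute the losses relative to the incumbent, first with the moving features replaced by zero. The incumbent has a largest mean in every region. A matching with an edge outside $M_s$ and the incumbent therefore loses at least $b\min_jr_j=\delta$.

Any remaining matching other than the incumbent gives some region $j$ its edge of $M_s$. If $s\ge2$ and $j<N$, this takes the incumbent provision of region $j+1$, which must then switch as well. Eventually region $N$ switches, and the loss is exactly $\delta$. For $s=1$, the same argument runs downward to region 1. In particular, $M_s$ itself loses exactly $\delta$.

Restoring the moving features changes the revenues by $O(\varepsilon^2\Delta)$.

Each run of phase $s$ defines one *track*, with edge set $Q=M_s$, level $\rho_Q=\rho_0$, and the vector $v$ of (13).

### 2) Construction for class (b)

All slopes are zero. Edge $(k,j)$ has mean $\frac12-\ell_{k,j}/r_j$, where
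$$\ell_{k,j}=\begin{cases}0,&k=j,\\ \delta/2,&k\le N,\ k\ne j,\\ \delta,&k>N.\end{cases}$$
The incumbent gives provision $j$ to region $j$. Any other matching uses a provision $k>N$ or displaces at least two regions, so it loses at least $\delta$. Every edge outside the incumbent lies in a matching that loses exactly $\delta$, obtained by one replacement or one swap.

There are $N$ phases. In phase $j$, all edges of region $j$ move and all other features are zero, so the features are region-level. Each run of phase $j$ defines $K-1$ tracks, with $Q=\{(k,j)\}$ for $k\ne j$, $\rho_Q=r_j^2/4$ and $v_j=1/r_j$. The Bernoulli reward of this edge satisfies the one-dimensional form of (13) with level $\rho_Q$.

### 3) Change of measure

In both constructions, perturb the intercepts by at most $\varepsilon^2\Delta$, so that distinct matchings have distinct revenues in every stage. This only requires avoiding finitely many hyperplanes. Let $\theta$ be the resulting parameter. For small $\Delta$, the gap is at least $\delta-O(\varepsilon^2\Delta)\ge\Delta$, and all means are $\frac12+O(\Delta)$.

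Fix a track whose run uses coordinate $i$. It has the following properties.

- Before the run, coordinate $i$ of the features of the edges in $Q$ is zero.
- During the run, the incumbent is optimal and is disjoint from $Q$.
- During the run, some matching containing $Q$ loses at most $\delta+O(\varepsilon^2\Delta)$.

Let $n_l$ be the expected number of periods of stage $l$ of this run in which an edge of $Q$ is played, under $\theta$.

Fix $l\le J$ and $a\in[(1+2\varepsilon)\Delta,(1+3\varepsilon)\Delta]$. Define $\theta'$ by adding $av_j/u_l$ to the $i$th slope of each edge $(k,j)\in Q$. This change is $O(\varepsilon)$. For small $\Delta$, the norm bound in (1) thus remains valid, and all means stay in the domain of the reward family.

In each stage, the revenue difference of two matchings is affine in $a$ and nonzero at $a=0$. We may therefore choose $a$ so that no ties occur. With the same contexts, $\theta'$ then defines an environment in $\mathcal E$ whose gap is positive and independent of $T$. In stage $l$, the matchings containing $Q$ gain $a$, so the incumbent is suboptimal under $\theta'$.

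Let $E$ be the event that the incumbent is played in fewer than half of the periods of stage $l$. This stage has length proportional to $T$. Consistency and Markov's inequality give
$$\mathbb P_\theta[E]+\mathbb P_{\theta'}[E^c]\le T^{-1+o(1)}.$$
The Bretagnolle–Huber inequality [21, Theorem 14.2] states that $P[E]+P'[E^c]\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ for any two probability measures and any event. Hence the two laws of the history up to the end of stage $l$ have divergence at least $(1-o(1))\ln T$.

Periods before the run contribute nothing to this divergence. Neither do periods in which no edge of $Q$ is played. In stage $l'\le l$, the means on $Q$ are shifted by $(au_{l'}/u_l)v$. By the chain rule, data processing and (13), the divergence is at most
$$(1+O(\varepsilon))\frac{\Delta^2}{2\rho_Qu_l^2}\,Y_l,\qquad Y_l=\sum_{l'\le l}n_{l'}u_{l'}^2.$$
Consequently, for every $l\le J$,
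$$Y_l\ge Bu_l^2,\qquad B=(1-O(\varepsilon)-o(1))\frac{2\rho_Q\ln T}{\Delta^2},\tag{29}$$
where $o(1)$ refers to $T\to\infty$ with $\Delta$ fixed.

### 4) Summation over stages and tracks

Put $Y_0=0$. Summation by parts and (29) give
$$\sum_{l=1}^Jn_l=\sum_{l=1}^J\frac{Y_l-Y_{l-1}}{u_l^2}\ge\sum_{l=1}^JY_l\big(u_l^{-2}-u_{l+1}^{-2}\big)\ge BJ\big(1-(1+\varepsilon)^{-2}\big).$$
The last expression equals $2B(1-O(\varepsilon))J\ln(1+\varepsilon)$. Every counted period costs at least $\Delta$. By (28) and $\varepsilon\ln(1/\Delta)=1$, the track contributes at least
$$\frac{4\rho_Q}\Delta\Big(\ln\frac1\Delta-O\Big(\ln\ln\frac1\Delta\Big)\Big)$$
to $\liminf_T\mathrm{REG}^\pi(T)/\ln T$.

No period is counted twice. Different runs are disjoint in time, and tracks of the same run concern different provisions in a single region. Finally, the levels $\rho_Q$ of all tracks add up to $q\rho_0$ in both constructions. This proves (14). ∎
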